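\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bay}{\ensuremath{\mathscr{B}}}
\newcommand{\Adv}{\ensuremath{\mathscr{A}}}
\newcommand{\upd}{\Delta\omega}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dbar}{\bar d}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}

\title{On the Optimal Accuracy of Bayesian Network Updates\\ under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the conjugate posterior of a Bayesian network on $k$ binary variables can be released under pure $\epsilon$-differential privacy. Zhang, Rubinstein and Dimitrakakis showed that Laplace noise keeps all $2m$ posterior parameters within $(2k/\epsilon)\ln(2m/\delta)$ of their true values with probability $1-\delta$. This bound grows at least linearly in the average in-degree $\dbar$. We give a mechanism whose error on every network is $O((k\log(2+\dbar)+\log(1/\delta))/\epsilon)$. We then prove that the remaining logarithm is necessary: on Markov chains of every order, no private mechanism does better by more than a universal constant. The lower bound assumes $\epsilon\le1$, $\delta\le1/4$ and a sample size of order at least $(k2^k+\log(1/\delta))/\epsilon$. In the same regime, with $\delta$ constant, two networks with identical in-degrees can have optimal errors a factor $\Theta(\log k)$ apart, and the optimal maximum error for the node counts of a complete binary tree with $N$ leaves is $\Theta(\log N\log\log N/\epsilon)$.
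\end{abstract}

\section{Introduction}

A statistician \Bay{} has fitted a Bayesian network to confidential records, and a third party \Adv{} asks for her posterior. Under conjugate priors the answer is a list of counts, arranged in one table per variable. \Bay{} must perturb these counts to protect the individuals in her data. She does not know which entries \Adv{} will consult, so she would like all of them to be accurate at once.

\citet{zrd} posed this problem and argued that its difficulty should reflect the graph of the network. For $k$ binary variables with in-degrees $d_i$, and $m=\sum_i2^{d_i}$, their Proposition~1 shows that the Laplace mechanism has maximum error at most
\begin{equation}\label{eq:zrd}
\frac{2k}{\epsilon}\ln\frac{2m}{\delta}
\end{equation}
with probability $1-\delta$. The graph enters through $\ln m$, which is at least $\ln k+\dbar\ln2$ when the average in-degree is $\dbar$. This factor comes from a union bound for one particular mechanism. Each single count has error only $O(k/\epsilon)$, so it is conceivable that a better mechanism would not depend on the graph at all.

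\emph{We show that the dependence on in-degree can be reduced from linear to logarithmic and, for large samples, no further.}

\paragraph{Main Contributions.}
Our mechanism has error $O((k\log(2+\dbar)+\log(1/\delta))/\epsilon)$ for every network and every sample size (Theorem~\ref{thm:upper}). It uses noise with doubly exponential tails, made private by a correction that is almost never applied. Adding independent noise to the counts cannot achieve this rate in general (Proposition~\ref{prop:indep}).

Our main result is a lower bound for all private mechanisms and all networks, in terms of partitions of the graph into cliques (Theorem~\ref{thm:lower}). It requires $\epsilon\le1$, $\delta\le1/4$ and a sample size exponential in $k$. It therefore limits every guarantee that, like~\eqref{eq:zrd}, is independent of the sample size. The proof constructs an adversary who searches the noise at many scales at once, by growing and culling a population of candidate records.

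Under these conditions we obtain the optimal error, up to universal constants, for the families in Table~\ref{tab:summary}. Markov chains and na\"ive Bayes models turn out to differ, although they can have exactly the same in-degrees.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Network on $k$ nodes} & \textbf{Bound~\eqref{eq:zrd}} & \textbf{Optimal error}\\ \hline
Markov chain of order $d$ & $k(d+\log 2k)$ & $k\log(2+d)$\\ \hline
Chain with varying orders $d_i$ & $k\log 2m$ & $\sum_i\log(2+d_i)$\\ \hline
Complete network & $k^2$ & $k\log 2k$\\ \hline
Na\"ive Bayes with a $d$-bit class & $k(d+\log 2k)$ & $k+d\log d$\\ \hline
Any network & $k\log 2m$ & between $k$ and $k\log(2+\dbar)$\\ \hline
\end{tabular}
\caption{Maximum error of the posterior parameters in units of $1/\epsilon$, up to universal constants, at $\delta=1/4$. The lower bounds assume condition~\eqref{eq:regime} below.}
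\label{tab:summary}
\end{table}

\paragraph{Related Work.}
Perturbed sufficient statistics were studied further by \citet{foulds}, who proved asymptotic efficiency, and by \citet{bernstein}, who account for the noise during inference. \citet{chowdhury} divide the privacy budget unevenly among the tables of a network. These works do not determine the optimal maximum error.

The union bound is known to be avoidable in other settings. \citet{su} use a $K$-norm mechanism \citep{ht} whose error is linear in the number of queries. Here that gives $O(m/\epsilon)$, which is of the right order for bounded in-degree but grows exponentially with the in-degree. Under approximate privacy, \citet{gkm} and \citet{dagan} remove the union bound for general counting queries. The latter do so with light-tailed noise, an idea we also use.

For general queries under pure privacy, \citet{fitzsimons} and \citet{zou} recently obtained error $O(\sqrt{nk\log m/\epsilon})$ on $n$ records, in our notation. Zou enforces privacy by adding Laplace noise to each entry of the input histogram with a tiny probability, and our correction step is a variant of this device. Applying his smoothing lemma to Gaussian noise gives $O(k\sqrt{\log m}/\epsilon)$ at constant $\delta$. For dense networks this is the best bound independent of $n$ that we can derive from earlier work. The lemma needs a log-density of bounded curvature, which our noise lacks.

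The counts of a complete network form a hierarchical histogram \citep{hay}. \citet{trees} show that Laplace noise is optimal on trees when error is measured one node at a time. For the maximum error on a complete binary tree with $N$ leaves, the earlier bounds known to us are $\Omega(\log N/\epsilon)$ by packing, $O(\log^2N/\epsilon)$ by Laplace noise, and $O(\log^{3/2}N/\epsilon)$ by the route just described.

Our lower bound begins with a reduction to data-independent noise in the manner of \citet{bdkt}. The inequality that it then uses can be read as a soft packing argument \citep{ht}, or as a finite-difference relative of the score attack \citep{cai}. The new ingredient is the adversary.

\section{Problem Setting}

\subsection{Bayesian Networks and Their Updates}
Let $G$ be a directed acyclic graph on binary variables $1,\dots,k$. Node $i$ has parents $\pi_i$ and in-degree $d_i=|\pi_i|$. We write $\dbar=\frac1k\sum_id_i$ and $m=\sum_i2^{d_i}$. The \emph{table} of node $i$ has one \emph{cell} for each assignment to $\{i\}\cup\pi_i$, so there are $2m$ cells in all. A record $x\in\{0,1\}^k$ falls in exactly one cell of each table. Let $a_x\in\{0,1\}^{2m}$ be the indicator vector of these $k$ cells.

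Each conditional probability has an independent Beta prior. The posterior parameters given a dataset $D=(x^1,\dots,x^n)$ are then the public prior parameters plus the \emph{updates}
\[
\upd(D)=a_{x^1}+\dots+a_{x^n}.
\]
Errors in the updates and errors in the posterior parameters are thus the same thing.

\begin{ex}\label{ex:chain}
In a \emph{chain network}, $\pi_i=\{i-d_i,\dots,i-1\}$ and $i-d_i$ is non-decreasing in $i$. Taking $d_i=\min\{d,i-1\}$ gives the Markov chain of order $d$, with separate parameters at each position. The case $d=k-1$ is the \emph{complete network}.
\end{ex}

\subsection{Differential Privacy and Accuracy}
\begin{defn}[\citealp{dmns}]
A mechanism $M$ is $\epsilon$-differentially private if $\Pr[M(D)\in B]\le e^\epsilon\,\Pr[M(D')\in B]$ for every measurable $B$ and all datasets $D,D'$ of size $n$ that differ in one record.
\end{defn}

A mechanism with outputs in $\mathbb R^{2m}$ has \emph{error $E$} if $\Pr[\norm{M(D)-\upd(D)}>E]\le\delta$ for every $D$. Throughout, $\delta$ is a failure probability and never a privacy parameter. We write $\err(G)$ for the infimum of the errors of all $\epsilon$-differentially private mechanisms, suppressing $n$, $\epsilon$ and $\delta$. Our lower bounds on $\err(G)$ assume
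\begin{equation}\label{eq:regime}
0<\epsilon\le1,\qquad 0<\delta\le\tfrac14,\qquad
n\ge\max\left\{2^{k+1}\left\lceil\frac{k+2}{\epsilon}\right\rceil,\ \frac{\ln(1/\delta)}{\epsilon}\right\}.
\end{equation}
All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

We call a random vector $W\in\mathbb R^{2m}$ \emph{$\eta$-private noise} if $\Pr[W+a_x-a_y\in B]\le e^\eta\,\Pr[W\in B]$ for all records $x,y$ and measurable $B$. Releasing $\upd(D)+W$ is then $\eta$-differentially private.

\section{Privacy by Light-Tailed Perturbation}

\subsection{The Limit of Independent Noise}
To beat~\eqref{eq:zrd} we need tails lighter than Laplace. However, the privacy loss of independent noise is governed by the steepest part of each log-density, however rarely that part is visited.

\begin{prop}\label{prop:indep}
Suppose that at least half of the nodes have in-degree at least $d$. Let $W$ be $\epsilon$-private noise with independent coordinates, and suppose that $\Pr[\norm W\le E]\ge\frac12$. Then
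\[
2E+1\ge\frac{k}{8\epsilon}\ln\frac{k2^d}{4}.
\]
\end{prop}

On long Markov chains with $\epsilon\le1$ and constant $\delta$, the bound~\eqref{eq:zrd} is therefore of optimal order among mechanisms that add independent noise. Proofs omitted from the main text are in the Appendix.

\subsection{A Mechanism with Doubly Exponential Tails}
Give node $i$ the weight $w_i=1+d_i/(1+\dbar)$, so that $\sum_iw_i\le2k$. Define a probability density $q_i$ on $\mathbb R$ by
\[
q_i(s)\propto e^{-V_i(s)},\qquad V_i(s)=w_i\big(e^{|s|}-1\big).
\]
The reason for this choice is the identity $|V_i'|=w_i+V_i$. The total slope of the log-density over the cells of a record can be much larger than $k$ only where the density on those cells is exponentially small in $k$. As there are just $2^k$ records, we can afford to cover these regions with a rare heavy-tailed component for each record. Algorithm~\ref{alg:noise} does so, and then reweights the result towards small maximum norm.

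\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE \textbf{Input} data $D$; graph $G$; $\epsilon>0$. Set $b=60k/\epsilon$ and $R=b\ln(2+\dbar)$
\STATE for each node $i$ and each cell $c$ of its table, draw $\Xi_c\sim q_i$ independently
\STATE declare each $x\in\{0,1\}^k$ \emph{active} independently with probability $p=e^{-3k}$
\STATE for each active $x$, add independent standard Laplace variables to $\Xi$ at the $k$ cells of $x$
\STATE set $W=b\,\Xi$
\STATE with probability $\psi(W)=\exp\big(-\frac\epsilon2(\norm W-R)_+\big)$ output $\upd(D)+W$; otherwise return to line 2
\end{algorithmic}
\caption{Light-Tailed Mechanism on Posterior Updates}\label{alg:noise}
\end{algorithm}

\paragraph{Privacy.}
We first analyse the noise before it is reweighted.

\begin{lemma}\label{lem:noise}
The vector $W$ from one pass through lines 2--5 is $(\epsilon/2)$-private noise. With probability at least $e^{-2k}$, no record is active and $\norm W\le R$.
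\end{lemma}

\paragraph{Utility on Updates.}
An exponentially small chance of success is enough, because the other half of the budget can be spent on amplifying it.

\begin{lemma}\label{lem:tilt}
Let $W$ be any $(\epsilon/2)$-private noise, and let $R,u\ge0$ satisfy $\Pr[\norm W\le R]\ge e^{-u}$. Let $Z$ have the law of $W$ reweighted by $\psi(z)=\exp(-\frac\epsilon2(\norm z-R)_+)$. Then $Z$ is $\epsilon$-private noise, and $\norm Z\le R+\frac2\epsilon(u+\ln\frac1\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $v=a_x-a_y$. Since $\norm v\le1$, we have $\psi(z)\le e^{\epsilon/2}\psi(z+v)$. Hence
\[
\E[\psi(W);W+v\in B]\le e^{\epsilon/2}\,\E[\psi(W+v);W+v\in B]\le e^{\epsilon}\,\E[\psi(W);W\in B].
\]
Dividing by $\E\psi(W)$ gives privacy. Since $\E\psi(W)\ge e^{-u}$, we also have $\Pr[\norm Z>R+s]\le e^{u-\epsilon s/2}$ for $s\ge0$.
\end{proof}

Taking $u=2k$ and using $4\le6\ln2$ gives the upper bound.

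\begin{thm}\label{thm:upper}
For every network $G$, sample size $n$, $\epsilon>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg:noise} is $\epsilon$-differentially private and has error at most
\[
\frac{66\,k\ln(2+\dbar)+2\ln(1/\delta)}{\epsilon}.
\]
\end{thm}

As written, the algorithm may repeat exponentially many times. Appendix~\ref{app:sample} samples the same law with an expected $O(m)$ univariate draws, assuming exact real arithmetic.

\paragraph{Consistency.}
Clipping the output to $[0,n]$ gives valid Beta parameters without increasing the error. Following \citet{barak}, \citet{zrd} also ask for \emph{stealth}, meaning that the released tables are consistent and non-negative. To obtain it, replace the output by the nearest vector $\upd(D')$, in maximum norm, with $D'$ of size $n$. This preserves privacy and at most doubles the error, although we do not claim that it can be computed efficiently. All our rates for $\err(G)$ therefore hold with or without stealth.

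\section{Lower Bounds by Multiscale Selection}

An \emph{ordered clique partition} of $G$ is a partition of its nodes into blocks $C_1,\dots,C_J$ with two properties: any two nodes in the same block are adjacent, and every edge between different blocks points from the earlier block to the later one. Define
\[
\kappa(G)=\max\sum_{j=1}^J|C_j|\ln(1+|C_j|),
\]
where the maximum is over such partitions. Singletons in topological order show that $\kappa(G)\ge k\ln2$.

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ such that, under~\eqref{eq:regime}, every network satisfies
\[
\err(G)\ge c\,\frac{\kappa(G)+\ln(1/\delta)}{\epsilon}.
\]
\end{thm}

\subsection{From Mechanisms to Selection Rules}
A \emph{selection rule} reads a vector $z\in\mathbb R^{2m}$ and outputs a random record. Let $P_x(z)$ be the probability that it outputs $x$, assumed measurable in $z$. The \emph{gain} of the rule at $z$ is
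\[
\Lambda(z)=\sum_{x\in\{0,1\}^k}P_x(z+a_x).
\]
A rule that ignores its input has gain $1$. A larger gain means that raising the cells of a record by one tends to make the rule select that record. Privacy limits this tendency.

\begin{lemma}\label{lem:reduce}
Assume~\eqref{eq:regime}, and suppose that some $\epsilon$-differentially private mechanism has error $E$. Then there is a random vector $Z$ with $\Pr[\norm Z\le E+1]\ge\frac12$ such that every selection rule satisfies $\E\Lambda(Z)\le e^{2\epsilon}$.
\end{lemma}

We know nothing about the dependence among the coordinates of $Z$. We therefore need one rule whose gain is large at \emph{every} point of a cube.

\begin{lemma}\label{lem:select}
For every $R\ge\sqrt k$ there is a selection rule with $\Lambda(z)\ge1$ for all $z$, and
\[
\Lambda(z)\ge1+\frac{\kappa(G)}{12800\,R}\qquad\text{whenever }\norm z\le R.
\]
\end{lemma}

Theorem~\ref{thm:lower} follows by combining the two lemmas (Appendix~\ref{app:lower}).

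\subsection{Branching and Culling}
The rule fixes the record one block at a time, using a partition that attains $\kappa(G)$. Consider a block with $\ell$ nodes, numbered $1,\dots,\ell$ in topological order, and suppose that the earlier blocks have been fixed. A string $y\in\{0,1\}^i$ then determines a cell in the table of the block's $i$th node. We call the corresponding coordinate of $z$ the \emph{score} $z_i(y)$. Because the block is a clique, distinct strings determine distinct cells. Set
\[
\tau=\lfloor\ell^{1/4}\rfloor,\qquad L=\sum_{t=1}^\tau\frac1t,\qquad T_t=\frac{8R}{tL}\quad(1\le t\le\tau).
\]
Algorithm~\ref{alg:cull} chooses the block's values, with fresh randomness for each block.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE draw independent marks $t_1,\dots,t_\ell\in\{0,\dots,\tau\}$, with $\Pr[t_i=t]=1/(8Lt^2)$ for $1\le t\le\tau$
\STATE start with a list containing only the empty string
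\FOR{$i=1,\dots,\ell$}
\STATE \emph{branch:} replace each string $y$, in place, by the pair $y0,\ y1$
\IF{$t_i\ge1$ and the list has at least $2^{t_i}$ strings}
\STATE cut the list into consecutive groups of $2^{t_i}$ strings
\STATE \emph{cull:} independently in each group keep one string $y$, with probability $\propto\exp(z_i(y)/T_{t_i})$
\ENDIF
\ENDFOR
\STATE output a uniformly random string of the final list
\end{algorithmic}
\caption{Selection Rule on One Clique}\label{alg:cull}
\end{algorithm}

Here is where the logarithm comes from. A cull with mark $t$ uses up $t$ steps' worth of branching. It adds about $1/T_t$ to the gain if the two best scores in the group are within $T_t$ of each other. The mechanism can prevent this by making one score in each group stand out. But then the average group maximum rises by about $T_t$ between group sizes $2^{t-1}$ and $2^t$. Since $\sum_tT_t=8R$, a range of length $2R$ leaves no room to do this at all scales. The remaining scales contribute about $\sum_t\Pr[t_i=t]/T_t=\Theta(L/R)$ per node.

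Two features of the rule handle correlated noise. First, the list at step $i$ does not depend on $t_i$, so all scales are tested on the same list, whatever bias earlier culls have introduced. Second, raising the scores of the eventual output can only make a run more likely, so no cull cancels the gain of another.

\section{Worked Examples}

\subsection{Markov Chains and Hierarchical Histograms}
For chain networks (Example~\ref{ex:chain}) the in-degrees determine the optimal error.

\begin{thm}\label{thm:chain}
Under~\eqref{eq:regime}, every chain network satisfies
\[
\err(G)=\Theta\left(\frac{\sum_{i=1}^k\ln(2+d_i)+\ln(1/\delta)}{\epsilon}\right).
\]
\end{thm}

\begin{cor}\label{cor:worst}
Assume~\eqref{eq:regime} and let $0\le d\le k-1$ be an integer. The largest value of $\err(G)$ over networks with $k$ nodes and average in-degree at most $d$ is
\[
\Theta\left(\frac{k\ln(2+d)+\ln(1/\delta)}{\epsilon}\right).
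\]
The Markov chain of order $d$ attains this rate.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. In the chain of order $d$, at least half of the nodes have in-degree at least $d/2$, so Theorem~\ref{thm:chain} gives the lower bound.
\end{proof}

The cells of the complete network are the non-root nodes of a binary tree with $N=2^k$ leaves, and the root count $n$ is public. Taking $d=k-1$ gives the following.

\begin{cor}
Let $N=2^k\ge4$ and $\delta=\frac14$, and assume~\eqref{eq:regime}. The optimal maximum error of an $\epsilon$-differentially private release of all node counts of the complete binary tree with $N$ leaves is $\Theta(\log N\log\log N/\epsilon)$.
\end{cor}

In this case~\eqref{eq:regime} asks only for a sample size of order $N\log N/\epsilon$.

\subsection{Bayesian Na\"ive Bayes}
Consider a na\"ive Bayes model with $2^d$ classes and $k-d$ binary features, where $1\le d\le k-1$. We represent the class by a complete network on $d$ bits. Each feature has exactly these bits as its parents.

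\begin{prop}\label{prop:nb}
Under~\eqref{eq:regime}, this network has $\err(G)=\Theta\big((k+d\ln d+\ln(1/\delta))/\epsilon\big)$.
\end{prop}

This network has the same in-degree sequence as the Markov chain of order $d$, so~\eqref{eq:zrd} cannot tell the two apart. Yet for $\delta=\frac14$, $d\ge3$ and $k=\lceil d\ln d\rceil$, na\"ive Bayes has optimal error $\Theta(k/\epsilon)$ while the chain has optimal error $\Theta(k\log k/\epsilon)$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, no two networks on $k$ nodes are further apart under~\eqref{eq:regime}, up to a constant factor.

\section{Conclusions}
We have determined how far the Laplace guarantee on posterior updates can be improved, as a function of the number of variables, the average in-degree, the privacy level and the confidence. In units of $1/\epsilon$, the bound $k\log(m/\delta)$ becomes $k\log(2+\dbar)+\log(1/\delta)$, and for large samples Markov chains rule out anything better. Graph structure therefore affects the best possible mechanism, and it does so in a way that in-degrees alone do not capture.

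Some questions remain. For an arbitrary individual network our bounds can differ by a factor $O(\log(2+\dbar))$. We do not know whether the logarithm is already necessary on sparse chains when $n$ is polynomial in $m$. Our constants are not optimised, so the improvement over Laplace noise is asymptotic.

\appendix

\section{Proofs for Light-Tailed Perturbation}

\subsection{Proof of Proposition~\ref{prop:indep}}
For a cell $c$, let $\lambda_c\ge0$ be the least number such that $\Pr[W_c+1\in B]\le e^{\lambda_c}\Pr[W_c\in B]$ for all $B$. A record $x$ shares no cell with its bitwise complement. Applying privacy to this pair of records and to product events on the cells of $x$, we see that the $\lambda_c$ of these cells sum to at most $\epsilon$.

Now average over uniform $x$. The $k$ table averages of $\lambda_c$ sum to at most $\epsilon$, so at least $3k/4$ tables have average at most $4\epsilon/k$. At least $k/4$ of these tables belong to nodes of in-degree at least $d$, and in each of them at least half of the cells have $\lambda_c\le8\epsilon/k$. This gives at least $k2^d/4$ such cells.

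Let $s=\lfloor2E\rfloor+1$ and $\theta_c=\Pr[|W_c|>E]$. The interval $[-E,E]$ is disjoint from its translate by $s$, so $1-\theta_c\le e^{\lambda_cs}\theta_c$. By independence,
\[
2\ge\prod_c\frac1{1-\theta_c}\ge\prod_c\big(1+e^{-\lambda_cs}\big)\ge1+\frac{k2^d}{4}e^{-8\epsilon s/k}.
\]
Rearranging and using $s\le2E+1$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
\paragraph{One cell.}
Substituting $v=V_i(s)$ and applying Jensen's inequality gives
\[
\int_{\mathbb R}e^{-V_i(s)}\,ds=2\int_0^\infty\frac{e^{-v}}{w_i+v}\,dv\ge\frac2{w_i+1}\ge\frac1{w_i}.
\]
Hence $q_i\le w_ie^{-V_i}$. Let $S\sim q_i$. Since $1/(w_i+v)$ is decreasing, the same substitution shows that
\begin{equation}\label{eq:tail}
\Pr[|S|>s]\le e^{-V_i(s)}\qquad(s\ge0).
\end{equation}
In particular $\E|S|\le1$, because $V_i(s)\ge s$. Let $\tilde q_i(s)=\frac12\E e^{-|s-S|}$ be the density of $S$ plus a standard Laplace variable. Then $\ln\tilde q_i$ is $1$-Lipschitz, and Jensen's inequality gives $\tilde q_i(s)\ge\frac12e^{-|s|-1}$.

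\paragraph{One record.}
Fix a record $x$ and write $\Xi=\Xi'+\Xi''$. Here $\Xi'$ consists of the line~2 noise on the cells of $x$, together with the Laplace variables of $x$ if it is active. The remainder $\Xi''$ is independent of $\Xi'$. On the $k$ cells of $x$, the vector $\Xi'$ has density
\[
f=(1-p)Q+p\tilde Q,\qquad Q(s)=\prod_iq_i(s_i),\qquad\tilde Q(s)=\prod_i\tilde q_i(s_i).
\]
Let $V=\sum_iV_i(s_i)$, and let $\partial$ be the derivative in the direction $(1,\dots,1)$. Along each line in this direction the functions above are locally Lipschitz, and almost everywhere
\[
|\partial\tilde Q|\le k\tilde Q,\qquad|\partial Q|\le\Big(\sum_iw_i+V\Big)Q\le(2k+V)Q.
\]
The AM--GM inequality gives $\prod_iw_i\le2^k$, so $Q\le2^ke^{-V}$. Also $|s_i|\le\ln(1+V_i(s_i))\le\frac12V_i(s_i)+\frac15$, so $\tilde Q\ge(2e)^{-k}e^{-V/2-k/5}$. Together these imply
\[
Q\le e^{3k-V/2}\,\tilde Q.
\]

If $V\le12k$, then $|\partial f|\le14k(1-p)Q+kp\tilde Q\le14kf$. If $V>12k$, we use that $(2k+V)e^{-V/2}$ is decreasing in $V$ to get
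\[
|\partial Q|\le(2k+V)e^{3k-V/2}\tilde Q\le14k\,e^{-3k}\tilde Q=14kp\tilde Q.
\]
In both cases $|\partial f|\le15kf$. Integrating along the line and then conditioning on $\Xi''$ gives
\[
\Pr[\Xi+ua_x\in B]\le e^{15k|u|}\,\Pr[\Xi\in B]\qquad(u\in\mathbb R).
\]
A shift of $W=b\,\Xi$ by $\pm a_x$ thus changes probabilities by a factor of at most $e^{15k/b}=e^{\epsilon/4}$. Two such shifts prove the privacy claim.

\paragraph{Success probability.}
We have $V_i(R/b)=w_i(1+\dbar)\ge d_i+1$. By~\eqref{eq:tail} and a union bound, all line~2 variables of table $i$ lie in $[-R/b,R/b]$ with probability at least $1-(2/e)^{d_i+1}\ge\frac14$. No record is active with probability at least $1-2^ke^{-3k}\ge0.9$. These $k+1$ events are independent, and $0.9\cdot4^{-k}\ge e^{-2k}$. \qed

\subsection{Sampling}\label{app:sample}
Let $A$ be the event that no record is active. Choose between the following two branches, with probabilities proportional to $\E[\psi(W);A]$ and $\Pr[A^c]$ respectively.
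\begin{enumerate}
\item Draw $\rho\ge R$ with density proportional to $e^{-\epsilon\rho/2}\prod_i\Pr_{S\sim q_i}[b|S|\le\rho]^{2^{d_i+1}}$. Draw each cell independently from its $q_i$ conditioned on $b|S|\le\rho$, multiply by $b$, and accept.
\item Draw $W$ conditioned on $A^c$. Accept it with probability $\psi(W)$, and otherwise start again from the choice of branch.
\end{enumerate}
Since $\psi(z)=\int_R^\infty\frac\epsilon2e^{-\epsilon(\rho-R)/2}\mathbf 1\{\norm z\le\rho\}\,d\rho$, the first branch samples the reweighted law conditioned on $A$. Its weight is a data-independent integral over $\rho$. The accepted vector therefore has the required law.

By Lemma~\ref{lem:noise}, $\E[\psi(W);A]\ge e^{-2k}\ge\Pr[A^c]$, so each round accepts with probability at least $\frac12$. In the second branch, the number of active records is a binomial variable conditioned to be positive, and has mean at most $2$. Given this number, the active records form a uniformly random set. The expected number of univariate draws is thus $O(m)$.

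\section{Proofs for the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:reduce}}
Let $M$ be the mechanism. Write $0$ for the all-zero record, and put $v_x=a_x-a_0$ and $K=\lceil(k+2)/\epsilon\rceil$. For each $x\ne0$ draw an independent integer $H_x$, with $\Pr[H_x=K+j]\propto e^{-\epsilon|j|}$ for $j\in\mathbb Z$.

Build a dataset $D_H$ as follows. Reserve $2K$ positions for each $x\ne0$, which is possible by~\eqref{eq:regime}. Clip $H_x$ to $[0,2K]$, and put $x$ in that many of its reserved positions, starting from the first. Fill all other positions with $0$. Changing one $H_x$ by one changes at most one record of $D_H$. Define
\[
Y=M(D_H)-na_0-\sum_{x\ne0}H_xv_x.
\]
Some $H_x$ is clipped with probability at most $2^ke^{-\epsilon K}\le\frac14$. If none is clipped, then $Y=M(D_H)-\upd(D_H)$. Hence $\Pr[\norm Y\le E]\ge\frac34\cdot\frac34\ge\frac12$.

Fix $x\ne0$. For an integer vector $h$, let $h^+$ be $h$ with coordinate $x$ increased by one, and put $B_h=B+na_0+\sum_yh_yv_y$. Reindexing the sum over the values of $H$ gives
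\begin{align*}
\Pr[Y+v_x\in B]&=\sum_h\Pr[H=h^+]\,\Pr[M(D_{h^+})\in B_h]\\
&\le e^{2\epsilon}\sum_h\Pr[H=h]\,\Pr[M(D_h)\in B_h]=e^{2\epsilon}\,\Pr[Y\in B].
\end{align*}
This also holds trivially for $x=0$. Now let $Z=Y-a_0$, so that $\norm Z\le\norm Y+1$. For every selection rule,
\[
\E\Lambda(Z)=\sum_x\E P_x(Y+v_x)\le e^{2\epsilon}\sum_x\E P_x(Y)=e^{2\epsilon}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:select}}
We use Algorithm~\ref{alg:cull} on each block in turn. Its list always has a length that is a power of two, and its strings are distinct. The marks have mean $\E t_i=\sum_{t=1}^\tau1/(8Lt)=\frac18$, which also shows that their stated probabilities sum to less than one. Since $tL\le\tau^2\le\sqrt k\le R$, every $T_t$ is at least $1$.

\paragraph{Step 1: the gain as an expectation.}
A \emph{run} specifies, for all blocks, the marks, the strings kept at each cull, and the final choice. A run determines all lists and groups, as well as the output $x$. Its probability on input $z$ is the product of the selection probabilities in all culled groups and of factors that do not depend on $z$.

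Compare the probabilities of a run on inputs $z$ and $z+a_x$, where $x$ is that run's output. Consider a step $i$ at which a cull occurs. Exactly one string in the list has its score raised, namely the length-$i$ prefix of the block's output. This string is the one kept in its group. Let $\mu_i$ be its selection probability on input $z$, and let $T=T_{t_i}$. Raising its score by one multiplies that probability by
\[
\frac{e^{1/T}}{1-\mu_i+\mu_ie^{1/T}}=\frac1{1-(1-\mu_i)(1-e^{-1/T})}\ge1+\frac{1-\mu_i}{2T},
\]
where we used $T\ge1$. The other groups are unaffected. Multiplying over all culls and summing over all runs gives
\begin{equation}\label{eq:gain}
\Lambda(z)\ge1+\E\left[\sum_{\text{blocks}}\ \sum_{i:\text{ cull at step }i}\frac{1-\mu_i}{2T_{t_i}}\right],
\end{equation}
with the expectation over a run on input $z$. Every term is non-negative, so $\Lambda(z)\ge1$.

From now on assume $\norm z\le R$. Fix a block and condition on the runs of the earlier blocks.

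\paragraph{Step 2: many groups are close.}
Fix a step $i$. Condition on the marks before step $i$ and on the list just after branching at step $i$. Suppose that this list has at least $2^\tau$ strings.

For $0\le t\le\tau$, cut the list into consecutive groups of size $2^t$, and let $M_t$ be the average of their maximum scores. For $t\ge1$, call a group of size $2^t$ \emph{close} if its two largest scores differ by at most $T_t$. Let $r_t$ be the fraction of groups of that size that are close.

Take a group of size $2^t$ whose two halves have maxima $u\ge v$. Its maximum exceeds the average of the two half-maxima by $(u-v)/2$. Its second largest score is at least $v$, so $u-v>T_t$ if the group is not close. Hence $M_t-M_{t-1}\ge(1-r_t)T_t/2$. Summing over $t$,
\[
2R\ge M_\tau-M_0\ge\frac{4R}{L}\sum_{t=1}^\tau\frac{1-r_t}{t}.
\]
It follows that
\begin{equation}\label{eq:close}
\sum_{t=1}^\tau\frac{r_t}{t}\ge\frac L2.
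\end{equation}

\paragraph{Step 3: later culls usually treat the survivors equally.}
Let $B_i$ be the event that
\[
t_{i+1}+\dots+t_{i+s}\le s\qquad\text{for all }1\le s\le\ell-i.
\]
The running averages of independent, identically distributed marks form a non-negative reverse martingale with mean $\frac18$. Doob's maximal inequality therefore gives $\Pr[B_i]\ge\frac78$. The event $B_i$ is independent of everything up to the end of step $i$.

Suppose that $B_i$ holds, and call the strings present at the end of step $i$ \emph{survivors}. We claim that after step $i+s$ the descendants of each survivor form a consecutive segment of the list, of length $2^{s-t_{i+1}-\dots-t_{i+s}}$. This is clear for $s=0$. At the next step, branching doubles every segment, and $B_i$ ensures that the group size is at most the new segment length. Both are powers of two, so every group lies inside one segment. The claim follows by induction.

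All survivors thus have equally many descendants in the final list. Given $B_i$ and everything up to the end of step $i$, the output descends from a uniformly random survivor.

\paragraph{Step 4: the contribution of one step.}
Keep the conditioning of Step~2, which does not affect the law of $t_i,\dots,t_\ell$. Given $t_i=t\ge1$ and $B_i$, a cull occurs at step $i$, and by Step~3 the output descends from a close group with probability $r_t$. Every member of a close group has selection probability at most $e/(1+e)\le\frac34$, so in that case $1-\mu_i\ge\frac14$. By~\eqref{eq:close}, the conditional expectation of the $i$th term of~\eqref{eq:gain} is at least
\[
\sum_{t=1}^\tau\frac1{8Lt^2}\cdot\frac78\cdot r_t\cdot\frac14\cdot\frac{tL}{16R}
=\frac7{4096R}\sum_{t=1}^\tau\frac{r_t}t\ge\frac{7L}{8192R}.
\]

\paragraph{Step 5: the list is usually long enough.}
After branching at step $i$ the list has length $2^h$, where $h\ge i-(t_1+\dots+t_{i-1})$. By Markov's inequality, $h\ge i/2$ with probability at least $\frac34$. If also $i\ge\ell/2$, then $h\ge\lceil\ell/4\rceil\ge\tau$, as Step~2 requires.

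There are at least $\ell/2$ steps with $i\ge\ell/2$. Moreover $L\ge\ln(\tau+1)\ge\frac14\ln(1+\ell)$. The block therefore contributes at least
\[
\frac\ell2\cdot\frac34\cdot\frac{7L}{8192R}\ge\frac{\ell\ln(1+\ell)}{12800R}
\]
to~\eqref{eq:gain}. Summing over the blocks proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Suppose that an $\epsilon$-differentially private mechanism has error $E$.

We first obtain the dependence on $\delta$ by the standard two-point argument. Let $s=\lfloor2E\rfloor+1$. If $s\le n$, compare the all-zero dataset with the one in which $s$ records are replaced by all-ones records. Their updates are at distance $s>2E$, so $1-\delta\le e^{\epsilon s}\delta$. If $s>n$, the same inequality follows from~\eqref{eq:regime}. Thus $\epsilon s\ge\ln\frac{1-\delta}\delta\ge\ln3>1$. This forces $s\ge2$, so $E\ge\frac12$ and $s\le4E$. Since $1-\delta\ge\sqrt\delta$, we get
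\begin{equation}\label{eq:twopoint}
E\ge\frac{\ln(1/\delta)}{8\epsilon}.
\end{equation}

Next take $Z$ from Lemma~\ref{lem:reduce}, and the rule of Lemma~\ref{lem:select} with $R=E+1+\sqrt k$. Then
\[
1+\frac12\cdot\frac{\kappa(G)}{12800R}\le\E\Lambda(Z)\le e^{2\epsilon}\le1+7\epsilon.
\]
Hence $E+1+\sqrt k\ge c_1\kappa(G)/\epsilon$ for a universal $c_1>0$. Since $\kappa(G)/\epsilon\ge k\ln2$, there is a universal $k_0$ such that $E\ge c_1\kappa(G)/(2\epsilon)$ whenever $k\ge k_0$. If $k<k_0$, then $\kappa(G)\le k_0\ln(1+k_0)$, and~\eqref{eq:twopoint} already gives $E=\Omega(\kappa(G)/\epsilon)$. Averaging this bound with~\eqref{eq:twopoint} completes the proof. \qed

\section{Proofs for the Worked Examples}

\subsection{Proof of Theorem~\ref{thm:chain}}
Because $i-d_i$ is non-decreasing, each interval $\{i-d_i,\dots,i\}$ is a clique. Starting from $i=k$, repeatedly remove this interval for the last remaining node $i$. Listed from left to right, the intervals form an ordered clique partition $C_1,\dots,C_J$. Put $C_0=\emptyset$. By monotonicity, all parents of nodes in $C_j$ lie in $C_{j-1}\cup C_j$. Define
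\[
\ell_j=|C_j|,\qquad k_j=\ell_{j-1}+\ell_j,\qquad
\kappa_0=\sum_j\ell_j\ln(1+\ell_j),\qquad U=\sum_jk_j\ln(1+k_j).
\]
The $s$th node of $C_j$ has in-degree between $s-1$ and $k_j-1$. Also $(\ell+1)!\ge(\ell+1)^{\ell/2}$ for every $\ell$, and $k_j\ln(1+k_j)\le4\ell\ln(1+\ell)$ for $\ell=\max\{\ell_{j-1},\ell_j\}$. Therefore
\[
\frac{\kappa_0}2\le\sum_i\ln(2+d_i)\le U\le8\kappa_0.
\]
The lower bound now follows from Theorem~\ref{thm:lower}, since $\kappa(G)\ge\kappa_0$.

For the upper bound, apply Lemma~\ref{lem:noise} to the network induced on $C_{j-1}\cup C_j$, with budget $\epsilon_j=\epsilon k_j\ln(1+k_j)/U$. Keep only the noise for the tables of $C_j$, which are the same tables as in $G$. This noise is $(\epsilon_j/2)$-private. The induced network has average in-degree at most $k_j-1$, so the noise has norm at most $60U/\epsilon$ with probability at least $e^{-2k_j}$.

Do this independently for every $j$. The combined noise is $(\epsilon/2)$-private, and has norm at most $60U/\epsilon$ with probability at least $e^{-4k}$. Lemma~\ref{lem:tilt} then gives error at most $(60U+8k+2\ln(1/\delta))/\epsilon$. \qed

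\subsection{Proof of Proposition~\ref{prop:nb}}
Take the class bits as one block, followed by the features as singletons. This gives $\kappa(G)\ge d\ln(1+d)+(k-d)\ln2$, and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, release the tables of the $d$ class bits by Theorem~\ref{thm:upper}, with parameters $\epsilon/2$ and $\delta/2$. The error is $O((d\ln(1+d)+\ln(1/\delta))/\epsilon)$.

The feature cells split into $2^d$ vectors, one per class, each of dimension $g=2(k-d)$. As in \citet{su}, add to each vector independent noise with density proportional to $\exp(-\epsilon\norm z/4)$. Replacing a record changes at most two of the vectors, each by at most $1$ in maximum norm, so this release is $(\epsilon/2)$-differentially private. The norm of each noise vector has a Gamma distribution with shape $g$ and scale $4/\epsilon$. It therefore exceeds $s$ with probability at most $2^ge^{-\epsilon s/8}$. By a union bound over the classes, the error is at most $8(g+d+\ln(2/\delta))/\epsilon$ with probability at least $1-\delta/2$. Composing the two releases proves the claim. \qed

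\end{document}
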